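\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\EE}{\mathbb E}\newcommand{\RR}{\mathbb R}\newcommand{\II}{\mathbb I}
\newcommand{\bX}{\bm X}\newcommand{\bY}{\bm Y}\newcommand{\bU}{\bm U}
\newcommand{\bW}{\bm W}\newcommand{\bV}{\bm V}\newcommand{\bI}{\bm I}
\newcommand{\bC}{\bm C}\newcommand{\bP}{\bm P}\newcommand{\bZ}{\bm Z}
\newcommand{\bN}{\bm N}\newcommand{\bS}{\bm S}\newcommand{\bTheta}{\bm\Theta}
\newcommand{\bpi}{\bm\pi}\newcommand{\bxi}{\bm\xi}
\newcommand{\sB}{\mathsf B}\newcommand{\sD}{\mathsf D}\newcommand{\sG}{\mathsf G}
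\newcommand{\sK}{\mathsf K}\newcommand{\sO}{\mathsf O}\newcommand{\sV}{\mathsf V}
\newcommand{\sW}{\mathsf W}\newcommand{\sX}{\mathsf X}\newcommand{\sY}{\mathsf Y}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}\newcommand{\cF}{\mathcal F}\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}\newcommand{\cK}{\mathcal K}\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\rank}{rank}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}\DeclareMathOperator{\sech}{sech}

\title{\bf Decentralized LQG Control with Partially Nested Information
and Perfect Recall:\\ Riccati Equations and Controller Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
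\maketitle

\begin{abstract}
In this paper, we solve finite-horizon, time-varying decentralized
linear-quadratic-Gaussian (LQG) control with output feedback for every partially
nested (PN) information structure with perfect recall. You and Zhang recently
obtained Riccati Equations under conditions that make an agent's information
common one step after she acts on the state. We remove these conditions: three
Riccati recursions give an optimal strategy, in time linear in the horizon $H$
and cubic in the amount of non-common information. Since that amount can grow
with $H$, we then ask how much of it must be stored. Suppose the cost is
strictly convex in the controls, with condition number $\kappa$ relative to its
agent-by-agent diagonal part, and let $d$ count the states and the scalars in
transit. For a fixed number of agents, linear controllers of order
$O(d)(4\kappa/\eps)^{O(\sqrt\kappa)}$ come within a factor $1+\eps$ of the
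optimum, with no further dependence on $H$. For two agents, order
$O(d\log(2\kappa)\log(2\kappa H/\eps))$ suffices. For linear controllers, large
$\kappa$ and $\eps\le1/\kappa$, examples attain the second bound up to a
constant factor, and five-agent examples attain the first up to a constant in
the exponent. No polylogarithmic bound holds for three agents.
\end{abstract}

\section{Introduction}

Partial nestedness guarantees that a decentralized LQG problem has a linear
optimal strategy \cite{HoChu}. The convex program behind this result has a
number of unknowns quadratic in the horizon, and its solution acts on the whole
history. Recursive solutions have therefore been sought one information
structure (IS) at a time. Examples are one-step delayed sharing \cite{SA}, state
feedback over graphs \cite{LL}, and output feedback for two nested players
\cite{LN} or a three-player delay pattern \cite{FGJ}. Sufficient statistics are
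also known for multi-trees \cite{NL}. For time-invariant plants over an infinite
horizon, \cite{RL} solved quadratically invariant problems by vectorizing
transfer matrices, and \cite{LD} gave an explicit solution for strongly
connected delay patterns.

The common-information-based (CIB) framework \cite{NMT} offers a route that does
not rely on a particular graph. Mahajan and Nayyar \cite{MN} showed that fixing
the gains on private information leaves a centralized LQG problem. They noted
that the remaining optimization may be non-convex, and left open whether their
approach simplifies for PN teams. You and Zhang \cite{YZ}, in their study of
joint communication-control strategy optimization (JCCO), computed these gains
under two further conditions \cite[Assumptions III.2 and III.4, Theorem IV.6]{YZ}.
The second condition asks that every action that enters the state be seen at
once in another agent's observation. In their model, PN then forces all of the
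acting agent's information to become common at the next step. Thus an agent who
acts at every step cannot keep data private, or share it with a delay of two.

In this paper, we assume only PN and perfect recall. Two difficulties appear.
The CIB belief now depends on past strategies, so the private gains at different
timesteps are coupled. Moreover, private information may accumulate, so a
statistic that contains it may be as large as the history. We address both.

\paragraph{Contributions.}
(i) We show that the private gains, in suitable coordinates, solve a
deterministic linear-quadratic regulator problem. This gives Riccati Equations
for every PN IS with perfect recall (Theorem~\ref{thm:riccati}). The problems
solved in \cite[Theorem IV.6]{YZ} are cases where the state of this regulator
vanishes.
(ii) We give a condition on the messages alone under which additional sharing
preserves PN (Theorem~\ref{thm:order}), so that (i) applies to open-loop JCCO
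without the two conditions of \cite{YZ}.
(iii) For strictly convex costs, we construct $(1+\eps)$-optimal controllers
whose order depends on the coupling number $\kappa$, the dimension $d$, the
number of agents and $\eps$, but not otherwise on the horizon or the private
information. With these parameters fixed, they are computed in time linear in
the horizon (Theorem~\ref{thm:upper}).
(iv) We prove lower bounds on the order of linear controllers that match our
upper bounds for two agents and, in the exponent, for five agents, when $\kappa$
is large and $\eps\le1/\kappa$. They also separate two agents from three
(Theorem~\ref{thm:lower}).

Several of our tools come from earlier work. Finding decentralized gains through
a vectorized auxiliary regulator is an idea of \cite{LD}, see also \cite{FGJ},
and (i) is a time-varying counterpart that needs no connectivity. Trading the
convergence rate of an iteration against its rank growth follows \cite{KU}. The
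two-agent bound uses the rational approximation argument for Sylvester equations
\cite{Penzl,BT}, applied to off-diagonal blocks as in \cite{MPR}, and successive
truncation as in \cite{Os}. Controllers of growing order and their truncation
were studied for best responses in zero-sum LQG games in \cite{GSS}. We know of
no earlier bounds of the kind in (iii) and (iv) for PN teams.

\section{Preliminaries}

\noindent\textbf{Notation.} We write $[a]=\{1,\dots,a\}$ and use bold letters for
the random variables of the control problem. The norm $\|\cdot\|$ is Euclidean
for vectors and Frobenius for matrices, $\|v\|_G^2=v^\top Gv$, and $X^\dag$ is
the Moore--Penrose inverse. Running times count arithmetic operations.

\subsection{Problem formulation}

There are $n\ge2$ agents. For $h\in[H]$ and $i\in[n]$,
\begin{equation}\label{eq:dyn}
\bX_{h+1}=A_h\bX_h+\sum_{j=1}^nB_{j,h}\bU_{j,h}+\bW_{0,h},\qquad
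\bY_{i,h}=E_{i,h}\bX_h+\bW_{i,h}.
\end{equation}
The \emph{primitive} variables $\bX_1$ and $\bW_{i,h}$ are independent centered
Gaussian vectors, possibly singular. The state $\bX_h$, joint action $\bU_h$ and
joint observation $\bY_h$ have dimensions $d_x,d_u,d_y$, and
$B_h=[B_{1,h}\ \cdots\ B_{n,h}]$.

A \emph{label} is one scalar coordinate of an observation or action. At timestep
$h$, agent $i$ knows a fixed set $\bI_{i,h}$ of labels from
$\{\bY_{1:h},\bU_{1:h-1}\}$. We identify a set of labels with the vector of
their values.

\begin{assumption}[Perfect Recall]\label{ass:recall}
$\bI_{i,h}\subseteq\bI_{i,h+1}$ for all $i\in[n]$ and $h\in[H-1]$.
\end{assumption}

The common information is $\bC_h=\bigcap_i\bI_{i,h}$, with increment
$\bZ_h=\bC_h\setminus\bC_{h-1}$. Agent $i$ has private information
$\bP_{i,h}=\bI_{i,h}\setminus\bC_h$ and new information
$\bN_{i,h}=\bI_{i,h}\setminus\bI_{i,h-1}$. Sets with time index $0$ are empty.
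Let $\bP_h$ consist of the labels in $\{\bY_{1:h},\bU_{1:h-1}\}\setminus\bC_h$
that some agent knows by timestep $H$. Put $p_h=|\bP_h|$, $p=\max_hp_h$ and
$p_{H+1}=0$. In the model of \cite{YZ}, $\bP_h$ is the disjoint union of the
$\bP_{i,h}$. Here these sets may overlap, which allows point-to-point links.

\subsection{Objective and strategies}

A strategy $g$ sets $\bU_{i,h}=g_{i,h}(\bI_{i,h})$, with Borel maps that produce
square-integrable actions. Given $Q_h^1,Q_h^2\succeq0$, its cost is
\[
J(g)=\EE\Big[\sum_{h=1}^H\big(\|\bX_h\|_{Q_h^1}^2+\|\bU_h\|_{Q_h^2}^2\big)
+\|\bX_{H+1}\|_{Q_{H+1}^1}^2\Big].
\]
We write $J^*$ for the infimum over all strategies, including nonlinear ones.

\begin{definition}[Order]
A linear strategy has \emph{order} $r$ if each agent $i$ can implement it with a
memory vector in $\RR^r$, initially zero, such that $\bU_{i,h}$ and the next
memory vector are linear functions of the current memory vector and
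$\bN_{i,h}$. These functions may depend on $h$.
\end{definition}

\subsection{Information structures}

A superscript $\circ$ denotes the value of a variable when all actions are set
to zero. By \eqref{eq:dyn}, each label $\ell$ satisfies
\begin{equation}\label{eq:infl}
\ell=\ell^\circ+\sum_{j,t}\gamma_\ell^{j,t}\bU_{j,t},
\end{equation}
with row vectors $\gamma_\ell^{j,t}$ determined by the plant. We say that
$\bU_{j,t}$ \emph{influences} $\ell$ if $\gamma_\ell^{j,t}\ne0$. In particular,
an action influences its own coordinates.

\begin{definition}[Partial Nestedness \cite{HoChu}]
The IS is PN if $\bI_{j,t}\subseteq\bI_{i,h}$ whenever $\bU_{j,t}$ influences a
label of $\bI_{i,h}$.
\end{definition}

\section{Linearity and a Structural Condition for Additional Sharing}
\label{sec:lin}

We first record the form of the static reduction that we need. Call an action
process \emph{static} if each $\bU_{i,h}$ is a square-integrable function of
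$\bI_{i,h}^\circ$. The proofs for this section are in \S\ref{app:lin}.

\begin{lemma}[Adapted from \cite{HoChu,Radner}]\label{lem:static}
Suppose the IS is PN. An action process is generated by a (linear) strategy if
and only if it is static (and linear). For such a process, $\bI_{i,h}$ and
$\bI_{i,h}^\circ$ determine each other, and so do $\bC_h$ and $\bC_h^\circ$.
Some linear strategy attains $J^*$.
\end{lemma}

In JCCO with open-loop communication \cite{YZ}, the team starts from a baseline
IS $\{\bI^b_{i,h}\}$ and selects, at a price, one of finitely many
\emph{schedules}. A schedule broadcasts a set $\bZ_h^a$ of labels at timestep
$h$, so that $\bI_{i,h}=\bI_{i,h}^b\cup\bZ_1^a\cup\dots\cup\bZ_h^a$. This can
destroy PN, which \cite[Theorem III.6]{YZ} prevents through the two conditions
mentioned above. One can restrict the messages instead. Call a schedule
\emph{in order} if every label of $\bZ_h^a$ lies in some $\bI_{k,s}^b$ with
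$s\le h$ and $\bI_{k,s}^b\subseteq\bC_h$. In words, a sender publishes her whole
record up to some timestep.

\begin{theorem}\label{thm:order}
If the baseline IS is PN and satisfies Assumption~\ref{ass:recall}, then the
same is true of the IS produced by any in-order schedule.
\end{theorem}

The dynamic program of \cite{YZ} does not cover all of the resulting problems.
We develop one that does.

\section{Dynamic Programming for Partially Nested Information with Perfect Recall}
\label{sec:dp}

The solution consists of three Riccati recursions. The proofs are deferred to
\S\ref{app:dp}. The first recursion is that of the fully observed problem:
$R_{H+1}=Q_{H+1}^1$ and
\begin{equation}\label{eq:lqr}
G_h=Q_h^2+B_h^\top R_{h+1}B_h,\quad K_h=G_h^\dag B_h^\top R_{h+1}A_h,\quad
R_h=Q_h^1+A_h^\top R_{h+1}A_h-K_h^\top G_hK_h .
\end{equation}
Its optimal cost is
$J_0=\tr(R_1\cov(\bX_1))+\sum_{h=1}^H\tr(R_{h+1}\cov(\bW_{0,h}))$.

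For the second, let $\bS_h=(\bX_h,\bP_h)$, and let $\II_x,\II_p$ extract its two
components. Every label of $\bP_{h+1}\cup\bZ_{h+1}$ lies in
$\bP_h\cup\{\bU_h,\bY_{h+1}\}$. Substituting \eqref{eq:dyn} and selecting
coordinates therefore gives, for $h<H$,
\begin{equation}\label{eq:aug}
\bS_{h+1}=\bar A_h\bS_h+\bar B_h\bU_h+\bar\bW_h,\qquad
\bZ_{h+1}=\bar E_h\bS_h+\bar D_h\bU_h+\bar\bV_h,
\end{equation}
where $(\bar\bW_h,\bar\bV_h)$ is linear in $(\bW_{0,h},\bW_{1:n,h+1})$. The
matrix $\Sigma_h=\cov(\bS_h^\circ\mid\bC_h^\circ)$ involves no strategy. It
obeys the Kalman recursion
\begin{equation}\label{eq:kal}
\Sigma_{h+1}=\bar A_h\Sigma_h\bar A_h^\top+\cov(\bar\bW_h)
-\Upsilon_h\big(\bar E_h\Sigma_h\bar E_h^\top+\cov(\bar\bV_h)\big)^\dag
\Upsilon_h^\top,
\end{equation}
where $\Upsilon_h=\bar A_h\Sigma_h\bar E_h^\top+\cov(\bar\bW_h,\bar\bV_h)$.

We let the private gains act on the zero-input residual
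$\bpi_h=\bP_h^\circ-\EE[\bP_h^\circ\mid\bC_h^\circ]$. Let $\cF_h$ be the space
of $d_u\times p_h$ matrices in which the rows of agent $i$ are supported on the
columns of $\bP_{i,h}$. Let $L_h$ be the $p_h\times p_{h+1}$ matrix with entry
$1$ where the row and column name the same label, and $0$ elsewhere. Conditioning
further on $\bZ_{h+1}^\circ$ turns the residual $\bpi_h$ into
$L_h\bpi_{h+1}$. Hence the part of the effect of past actions that common
information cannot predict is always a linear function $M_h\bpi_h$ of the
current residual. This leads to a convex problem.

\begin{lemma}\label{lem:det}
Suppose the IS is PN and satisfies Assumption~\ref{ass:recall}. Then $J^*-J_0$
is the value of
\begin{equation}\label{eq:det}
\begin{gathered}
\min_{F_h\in\cF_h}\ \sum_{h=1}^H
\big\|G_h^{1/2}\,[\,K_h\ \ \ K_hM_h+F_h\,]\,\Sigma_h^{1/2}\big\|^2\\
\text{subject to}\quad M_1=0,\quad M_{h+1}=(A_hM_h+B_hF_h)L_h .
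\end{gathered}
\end{equation}
For any minimizer, the static process
$\bU_h=-K_h\EE[\bX_h\mid\bC_h^\circ]+F_h\bpi_h$ is optimal.
\end{lemma}

Put $m_h=(1,\vect M_h)$, and let $f_h$ list the free entries of $F_h$. The
dynamics in \eqref{eq:det} read $m_{h+1}=\cA_hm_h+\cB_hf_h$, and the
vectorization of the matrix inside the norm is $\cC_hm_h+\cD_hf_h$. This defines
$\cA_h,\cB_h,\cC_h,\cD_h$. The third recursion is $\Pi_{H+1}=0$ and
\begin{equation}\label{eq:third}
\begin{gathered}
\cG_h=\cD_h^\top\cD_h+\cB_h^\top\Pi_{h+1}\cB_h,\qquad
\cK_h=\cG_h^\dag(\cD_h^\top\cC_h+\cB_h^\top\Pi_{h+1}\cA_h),\\
\Pi_h=\cC_h^\top\cC_h+\cA_h^\top\Pi_{h+1}\cA_h-\cK_h^\top\cG_h\cK_h .
\end{gathered}
\end{equation}
Running $f_h=-\cK_hm_h$ forward from $m_1=(1,0)$ gives matrices $F_h^*$. To
return to the labels that the agents actually see, set
\begin{equation}\label{eq:xi}
\Xi_1=0,\qquad \Xi_{h+1}=(\bar A_h\Xi_h+\bar B_hF_h^*)L_h,\qquad
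T_h=I+\II_p\Xi_h .
\end{equation}

\begin{theorem}\label{thm:riccati}
Suppose the IS is PN and satisfies Assumption~\ref{ass:recall}. Then $T_h$ is
invertible, $\tilde F_h:=F_h^*T_h^{-1}$ belongs to $\cF_h$, and the strategy
\begin{equation}\label{eq:opt}
\bU_h=-K_h\II_x\bTheta_h+\tilde F_h(\bP_h-\II_p\bTheta_h),\qquad
\bTheta_h=\EE[\bS_h\mid\bC_h],
\end{equation}
is optimal, with cost $J^*=J_0+(\Pi_1)_{11}$. The mean $\bTheta_{h+1}$ is a
linear function of $\bTheta_h$ and $\bZ_{h+1}$, so the strategy has order
$d_x+2p$. All its coefficients can be computed in
$H(p+1)^3\,\mathrm{poly}(d_x,d_u,d_y)$ operations.
\end{theorem}

Under the conditions of \cite{YZ}, $B_{i,h}\ne0$ implies
$\bI_{i,h}\subseteq\bC_{h+1}$ for $h<H$, as shown in the proof of their
Theorem III.6. Then $B_hF_hL_h=0$ and $M_h\equiv0$. Problem \eqref{eq:det}
splits into one static minimization per timestep, which is the structure found
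in their Theorem IV.6. In general, $M_h$ carries the coupling between timesteps.

\medskip\noindent\textbf{Solving JCCO with open-loop communication:}
Theorem~\ref{thm:riccati} evaluates every schedule whose IS is PN. This includes
all schedules in the setting of \cite{YZ} and, by Theorem~\ref{thm:order}, all
in-order schedules over any PN baseline with perfect recall. As in \cite{YZ},
one then adds the prices and selects the best schedule by enumeration.

\section{Extension to Unbounded Private Information}\label{sec:mem}

If some agent's observations never become common, then $p$ grows linearly with
$H$, and so does the memory used by \eqref{eq:opt}. We now remove the dependence
on $p$, at the cost of a factor $1+\eps$. The proofs are deferred to
\S\ref{app:mem}.

A label of $\{\bY_{1:h},\bU_{1:h}\}$ is \emph{in transit} after timestep $h$ if
it lies in some $\bN_{i,s}$ with $s>h$. Let $d$ be $d_x$ plus the largest number
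of labels in transit after any timestep. If every label that is ever delivered
arrives within $D$ steps, then $d\le d_x+D(d_y+d_u)$. This holds for any
communication graph, connected or not.

When all primitive variables vanish, the total cost is a quadratic form
$u^\top\Omega u$ in the sequence of all actions. Group the actions by agent, and
let $\Omega_{\rm d}=\diag(\Omega_{11},\dots,\Omega_{nn})$.

\begin{assumption}[Bounded Coupling]\label{ass:kappa}
$\Omega\succ0$, and
$\lambda_-\Omega_{\rm d}\preceq\Omega\preceq\lambda_+\Omega_{\rm d}$ for given
$\lambda_\pm>0$. We call $\kappa=\lambda_+/\lambda_-$ the \emph{coupling number}.
\end{assumption}

Since $\Omega\preceq n\Omega_{\rm d}$ and
$\Omega_{\rm d}\preceq\lambda_{\max}(\Omega)I$, one may always take
\begin{equation}\label{eq:kappa}
\kappa=n\,\lambda_{\max}(\Omega)/\lambda_{\min}(\Omega).
\end{equation}
Thus $\kappa$ is bounded independently of $H$ if the matrices are uniformly
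bounded, the $Q_h^2$ are uniformly positive definite, and the plant is uniformly
exponentially stable. For unstable plants it may grow exponentially with $H$. No
condition is placed on the observations or the noise.

\begin{theorem}\label{thm:upper}
Suppose the IS is PN and Assumptions~\ref{ass:recall} and \ref{ass:kappa} hold.
Let $\eps\in(0,1)$ and $k=\lceil\frac14\sqrt\kappa\ln(4\kappa/\eps)\rceil$.
\begin{itemize}
\item[(a)] Some linear strategy of cost at most $(1+\eps)J^*$ has order
\[
r=11n^2d\sum_{t=0}^{k-1}(n-1)^t\ \le\
11n^2d\,(4\kappa/\eps)^{\frac14\sqrt\kappa\ln n}.
\]
It can be computed in $H\,\mathrm{poly}(r,d_u,d_y)$ operations.
\item[(b)] If $n=2$, some linear strategy of cost at most $(1+\eps)J^*$ has
order $O\big(d\log(2\kappa)\log(2\kappa H/\eps)\big)$.
\end{itemize}
\end{theorem}

The two bounds depend on $\kappa$ very differently. The next result shows that
this difference belongs to the problem.

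\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ for which the following problems exist. In
each, the agents recall only their own observations, no action influences an
observation, and Assumption~\ref{ass:kappa} holds.
\begin{itemize}
\item[(a)] For $\kappa\ge C$ and $0<\eps\le1/\kappa$, there is a problem with
$n=2$, $d\le C$, $H\le C\log\kappa\log(1/\eps)$ and coupling number $\kappa$, in
which every linear strategy of cost at most $(1+\eps)J^*$ has order at least
$c\log\kappa\log(1/\eps)$.
\item[(b)] For integers $q,k\ge1$, put $\delta=e^{-4k/q}/110$. There is a
problem with $n=5$, $d\le C(k+q)$, $H=2^{k+q+1}-2$, coupling number $Cq^2$ and
$J^*>0$, in which every linear strategy of order $2^{k-1}$ costs at least
$(1+\delta)J^*$.
\item[(c)] Part (b) holds for $n=3$, with coupling number $C(q/\delta)^{22}$ and
with $1+\delta/2$ in place of $1+\delta$.
\end{itemize}
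\end{theorem}

The problems in (a) attain the bound of Theorem~\ref{thm:upper}(b) up to a
constant factor. In (b), given large $\kappa$ and $\eps\le1/\kappa$, choose
$q=\lfloor\sqrt{\kappa/C}\rfloor$ and
$k=\lfloor\frac q4\ln\frac1{111\eps}\rfloor$. Then $\delta>\eps$ and $d=O(k)$.
So for five agents the worst-case order $r$ needed by a $(1+\eps)$-optimal
linear strategy satisfies
\[
\log(r/d)=\Theta\big(\sqrt\kappa\,\log(1/\eps)\big).
\]
With $q=1$, part (b) shows that optimal linear strategies can need order above
$H/8=p/40$, while $d_x=O(\log H)$. Hence the order in
Theorem~\ref{thm:riccati} is also the best possible up to a constant factor.

Finally, take $k=tq$ in (c), with $t$ a fixed integer. Then $d$ and $\kappa$ are
polylogarithmic in $H$, yet three agents need order above $H^{t/(t+1)}/4$ to
reach a fixed accuracy that depends only on $t$. Two agents with the same
parameters need only $O(\log^2H\log\log H)$.

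\section{Numerical Example}

Let $n=H=2$, with scalar variables and
\[
\bX_2=\bX_1+\bU_{1,1},\quad \bX_3=\bX_2+\bU_{2,2},\quad
\bY_{i,1}=\bX_1+\bW_{i,1},\quad \bY_{i,2}=0,
\]
where $\bX_1,\bW_{1,1},\bW_{2,1}$ are standard Gaussian. The cost is
$\|\bU_1\|^2+\|\bU_2\|^2+\bX_3^2$. In the baseline, each agent knows her own
observations. This IS is PN, but \cite[Assumption III.4]{YZ} fails. The actions
$\bU_{2,1}$ and $\bU_{1,2}$ are zero at the optimum, and we omit them.

\medskip\noindent\textbf{Step 1:} Recursion \eqref{eq:lqr} gives
$(G_1,K_1)=(\frac32,\frac13)$, $(G_2,K_2)=(2,\frac12)$ and $J_0=\frac13$.

\medskip\noindent\textbf{Step 2:} Let $f_1$ be the gain from $\bY_{1,1}$ to
$\bU_{1,1}$, and $f_2$ the gain from $\bY_{2,1}$ to $\bU_{2,2}$. Then
$M_2\bpi_2=f_1\bY_{1,1}$, and the objective of \eqref{eq:det} is
\[
\tfrac32\big[(\tfrac13+f_1)^2+f_1^2\big]
+2\big[(\tfrac12+\tfrac12f_1+f_2)^2+\tfrac14f_1^2+f_2^2\big].
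\]
It is minimized at $f_1=f_2=-\frac15$, so $J^*=\frac35$. Minimizing one timestep
at a time would give $f_1=-\frac16$, $f_2=-\frac5{24}$ and the larger cost
$\frac{29}{48}$.

\medskip\noindent\textbf{Step 3:} If agent 1 publishes $\bY_{1,1}$ at timestep
2, the schedule is in order and $M_2=0$. The optimal cost becomes
$\frac13+\frac1{12}+\frac16=\frac7{12}$. The message is therefore worth sending
when its price is below $\frac1{60}$.

\section{Concluding Remarks}

In this paper, we derived Riccati Equations for all finite-horizon PN
decentralized LQG problems with perfect recall. For strictly convex costs, we
also bounded the memory of near-optimal linear controllers from above and below.
Several questions remain. We do not know the sharp dependence on $\kappa$ for
three or four agents, or whether Theorem~\ref{thm:lower}(b) holds with bounded
$d$. Our lower bounds use time-varying plants. We have not addressed faster
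search over schedules, or closed-loop communication.

\appendix

\section{Deferred Details of \S\ref{sec:lin}}\label{app:lin}

\subsubsection*{Proof of Lemma~\ref{lem:static}}
Order the labels as $\bY_1,\bU_1,\bY_2,\dots$. Call a set $\bm L$ of labels
\emph{closed} if $\bI_{j,t}\subseteq\bm L$ whenever $\bU_{j,t}$ influences a
member of $\bm L$. PN says that each $\bI_{i,h}$ is closed. Hence their
intersection $\bC_h$ is closed.

Fix a strategy and a closed set $\bm L$. By \eqref{eq:infl}, each $\ell\in\bm L$
equals $\ell^\circ$ plus a function of earlier labels of $\bm L$. So $\bm L$
determines $\bm L^\circ$ and, by induction along the order, $\bm L^\circ$
determines $\bm L$. In particular, the actions are static. Conversely, under a
static process, each $\ell\in\bm L$ equals $\ell^\circ$ plus a function of
earlier entries of $\bm L^\circ$. Again $\bm L$ and $\bm L^\circ$ determine each
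other. Thus $\bU_{i,h}$ is a function of $\bI_{i,h}$, and these functions form a
strategy that generates the process. Both constructions preserve linearity.

Now project a static process orthogonally, in $L^2$, onto the linear span of the
primitive variables. An element of this span that is orthogonal to
$\bI_{i,h}^\circ$ is centered and independent of $\bI_{i,h}^\circ$, hence
orthogonal to $\bU_{i,h}$. So the projection of $\bU_{i,h}$ is linear in
$\bI_{i,h}^\circ$. By \eqref{eq:dyn}, the projected actions generate the
projected states, so the cost does not increase. Over linear static processes,
the problem is a finite-dimensional least-squares problem, and its minimum is
attained. \qed

\subsubsection*{Proof of Theorem~\ref{thm:order}}
Perfect recall is clear. Suppose $\bU_{j,t}$ influences $\ell\in\bI_{i,h}$, so
that $t<h$. If $\ell\in\bI_{i,h}^b$, baseline PN gives
$\bI_{j,t}^b\subseteq\bI_{i,h}^b$. Otherwise $\ell$ was broadcast, so
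$\ell\in\bI_{k,s}^b\subseteq\bC_h$ for some $(k,s)$, and baseline PN gives
$\bI_{j,t}^b\subseteq\bI_{k,s}^b$. In both cases
$\bI_{j,t}^b\subseteq\bI_{i,h}$. The other labels of $\bI_{j,t}$ were broadcast
by timestep $t$, and so they also lie in $\bI_{i,h}$. \qed

\section{Deferred Details of \S\ref{sec:dp}}\label{app:dp}

We use completion of squares in the following form. If the quadratic form
$x^\top Qx+2u^\top Nx+u^\top Gu$ is nonnegative, then the range of $N$ lies in
that of $G$, and the form equals
\begin{equation}\label{eq:square}
\|u+G^\dag Nx\|_G^2+x^\top(Q-N^\top G^\dag N)x .
\end{equation}

\subsubsection*{Proof of Lemma~\ref{lem:det}}
By Lemma~\ref{lem:static}, it suffices to consider linear static processes. The
noise $\bW_{0,h}$ is independent of $(\bX_h,\bU_h)$. Applying \eqref{eq:square}
backward in time gives
\[
J=J_0+\sum_{h=1}^H\EE\|\bU_h+K_h\bX_h\|_{G_h}^2 .
\]
Write $\cR_hv=v-\EE[v\mid\bC_h^\circ]$. By orthogonality,
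\begin{equation}\label{eq:split}
J=J_0+\sum_{h=1}^H\EE\big\|\EE[\bU_h+K_h\bX_h\mid\bC_h^\circ]\big\|_{G_h}^2
+\sum_{h=1}^H\EE\big\|\cR_h(\bU_h+K_h\bX_h)\big\|_{G_h}^2 .
\end{equation}
Since $\bU_{i,h}$ is linear in $(\bC_h^\circ,\bP_{i,h}^\circ)$, we have
$\cR_h\bU_h=F_h\bpi_h$ for some $F_h\in\cF_h$.

Perfect recall gives $\cR_{h+1}=\cR_{h+1}\cR_h$. Each label of $\bP_h$ either
stays in $\bP_{h+1}$ or joins $\bC_{h+1}$. Therefore
\[
\cR_{h+1}\bpi_h=\cR_{h+1}\bP_h^\circ=L_h\bpi_{h+1}.
\]
By \eqref{eq:aug},
$\bS_{h+1}-\bS_{h+1}^\circ=\bar A_h(\bS_h-\bS_h^\circ)+\bar B_h\bU_h$, and
$\bS_1=\bS_1^\circ$. Applying $\cR_{h+1}\cR_h$ and using induction, we obtain
\begin{equation}\label{eq:res}
\cR_h\bS_h=\cR_h\bS_h^\circ+\Xi_h\bpi_h,
\end{equation}
where $\Xi_h$ is given by \eqref{eq:xi} with $F_h$ in place of $F_h^*$. The top
block rows of $\bar A_h$ and $\bar B_h$ are $[A_h\ \ 0]$ and $B_h$, so
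$\II_x\Xi_h=M_h$. It follows that
\[
\cR_h(\bU_h+K_h\bX_h)=[\,K_h\ \ \ K_hM_h+F_h\,]\,\cR_h\bS_h^\circ .
\]
As $\cov(\cR_h\bS_h^\circ)=\Sigma_h$, the last sum in \eqref{eq:split} is the
objective of \eqref{eq:det}. Hence $J^*-J_0$ is at least the value of
\eqref{eq:det}.

Conversely, take any $F_h\in\cF_h$ and define
$\bU_h=-K_h\EE[\bX_h\mid\bC_h^\circ]+F_h\bpi_h$ forward in time. The entries of
$\bpi_h$ indexed by $\bP_{i,h}$ are linear in $\bI_{i,h}^\circ$, so this process
is linear and static. It satisfies $\cR_h\bU_h=F_h\bpi_h$, and it makes the
first sum in \eqref{eq:split} vanish. \qed

\subsubsection*{Proof of Theorem~\ref{thm:riccati}}
The proof has three \textbf{Parts}.

\medskip\noindent\textbf{Part 1: optimal gains.} Applying \eqref{eq:square}
backward, the objective of \eqref{eq:det} equals
$m_1^\top\Pi_1m_1+\sum_h\|f_h+\cK_hm_h\|_{\cG_h}^2$. So $F^*_{1:H}$ is a
minimizer, with value $(\Pi_1)_{11}$. We work from now on with the corresponding
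optimal process of Lemma~\ref{lem:det}.

\medskip\noindent\textbf{Part 2: feedback form.} Unrolling \eqref{eq:xi} gives
\[
T_h-I=\sum_{t<h}\II_p\bar A_{h-1}\cdots\bar A_{t+1}\bar B_t\,F_t^*\,
L_t\cdots L_{h-1}.
\]
By \eqref{eq:infl} and \eqref{eq:aug}, row $\ell$ of this matrix is
$\sum_{j,t}\gamma_\ell^{j,t}F_{j,t}^*L_t\cdots L_{h-1}$, where $F_{j,t}^*$ is
the row block of agent $j$. The term $(j,t)$ is supported on
$\bI_{j,t}\cap\bP_h$, and it vanishes unless $\bU_{j,t}$ influences $\ell$.

This has two consequences. First, row $\ell$ involves only labels earlier than
$\ell$. So $T_h-I$ is nilpotent, and $T_h^{-1}$ exists and is a polynomial in
$T_h$. Second, if $\ell\in\bP_{i,h}$, then PN shows that row $\ell$ is supported
on $\bP_{i,h}$. So right multiplication by $T_h$ preserves $\cF_h$. Hence
$\tilde F_h\in\cF_h$.

By Lemma~\ref{lem:static}, conditioning on $\bC_h$ and on $\bC_h^\circ$ is the
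same. Thus \eqref{eq:res} gives $\bP_h-\II_p\bTheta_h=T_h\bpi_h$, and the
optimal process satisfies \eqref{eq:opt}.

\medskip\noindent\textbf{Part 3: the filter.} By \eqref{eq:res}, the error
$\bm e_h=\bS_h-\bTheta_h$ is independent of $\bC_h$ and has covariance
$(I+\Xi_h\II_p)\Sigma_h(I+\Xi_h\II_p)^\top$. Put
$\hat\bU_h=-K_h\II_x\bTheta_h$ and
\[
\bm a_h=(\bar A_h+\bar B_h\tilde F_h\II_p)\bm e_h+\bar\bW_h,\qquad
\bm b_h=(\bar E_h+\bar D_h\tilde F_h\II_p)\bm e_h+\bar\bV_h .
\]
This Gaussian pair is independent of $\bC_h$. Its covariance is known, because
$\bm e_h$ is independent of $(\bar\bW_h,\bar\bV_h)$. By \eqref{eq:aug},
$\bS_{h+1}=\bar A_h\bTheta_h+\bar B_h\hat\bU_h+\bm a_h$ and
$\bZ_{h+1}=\bar E_h\bTheta_h+\bar D_h\hat\bU_h+\bm b_h$. Therefore
\[
\bTheta_{h+1}=\bar A_h\bTheta_h+\bar B_h\hat\bU_h
+\cov(\bm a_h,\bm b_h)\cov(\bm b_h)^\dag
\big(\bZ_{h+1}-\bar E_h\bTheta_h-\bar D_h\hat\bU_h\big),
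\]
starting from $\bTheta_1=\cov(\bS_1,\bZ_1)\cov(\bZ_1)^\dag\bZ_1$.

Both $\bZ_{h+1}$ and $\bP_{i,h+1}$ are contained in
$\bP_{i,h}\cup\bN_{i,h+1}$. So agent $i$ only needs to store
$(\bTheta_h,\bP_{i,h})$. Each timestep of the computation uses a bounded number
of products and pseudo-inverses of matrices of size
$(p+1)\,\mathrm{poly}(d_x,d_u,d_y)$, which gives the operation count. \qed

\section{Deferred Details of \S\ref{sec:mem}}\label{app:mem}

We begin with standard facts on time-varying systems. Sans-serif matrices have
their rows and columns partitioned by timestep. Such a matrix is \emph{causal}
if it is block lower triangular, and $[\sX]_+$ is the causal part of $\sX$. The
\emph{Hankel block} $\sX_{>h,\le h}$ keeps the rows after $h$ and the columns up
to $h$. Let $\rho(\sX)=\max_h\rank\sX_{>h,\le h}$.

The function $\rho$ is subadditive, is unchanged by $[\cdot]_+$, and vanishes on
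transposes of causal matrices. Also $\rho(\sX\sY)\le\rho(\sX)+\rho(\sY)$, since
\begin{equation}\label{eq:prod}
(\sX\sY)_{>h,\le h}=\sX_{>h,\le h}\sY_{\le h,\le h}+\sX_{>h,>h}\sY_{>h,\le h}.
\end{equation}
We also use the following facts \cite{DV,EG}.
\begin{itemize}
\item[(F1)] A causal $\sX$ has $\rho(\sX)\le r$ if and only if it is the
input-output map of a linear time-varying recursion with $r$ states and zero
initial state. A general matrix can be stored as one forward and one backward
recursion. Under sums and products, the forward dimensions add, and so do the
backward ones. The new recursions take $O(H)$ operations on the coefficient
matrices to compute.
\item[(F2)] Let $(y,u)=\sX\bxi$, where $\bxi$ is standard Gaussian and $\sX$ is
causal with $\rho(\sX)\le r$. The Kalman filter produces
$\EE[u_h\mid y_{1:h}]$ from $y$ with $r$ states. The normalized innovations of
$y$, with null directions removed, equal $\sV\bxi$, where $\sV$ is causal,
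$\sV\sV^\top=I$ and $\rho(\sV)\le r$. The state of $\sV$ is the prediction error.
\item[(F3)] If $\sG$ is causal and injective with $\rho(\sG)\le r$, then
$\sG=\sW\Delta$ with $\sW^\top\sW=I$, where $\sW$, $\Delta$ and $\Delta^{-1}$
are causal with $\rho\le r$. Indeed, \eqref{eq:square} writes $\|\sG u\|^2$ as
$\|\Delta u\|^2$, and all three maps can be realized with the state of $\sG$.
\end{itemize}

The two-agent bound needs two auxiliary lemmas. The first is an elementary case
of the bounds in \cite{Penzl,BT}, and the second is modeled on \cite{Os}.

\begin{lemma}\label{lem:stein}
Let $0\preceq A\preceq\frac{\kappa-1}{\kappa+1}I$ and $0\preceq B\preceq I$, and
suppose $\rank(X-AXB)\le s$. For every integer $\nu\ge1$, the matrix $X$ is
within $3^{-\nu}\|X\|$ of a matrix of rank at most $s\nu(1+\log_2\kappa)$.
\end{lemma}
\begin{proof}
The matrices $A'=(I-A)(I+A)^{-1}$ and $B'=(I-B)(I+B)^{-1}$ have spectra in
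$[1/\kappa,1]$ and $[0,1]$. Moreover,
$A'X+XB'=2(I+A)^{-1}(X-AXB)(I+B)^{-1}$ has rank at most $s$. For $t>0$, let
$\phi_t(x)=(x-t)/(x+t)$ and $X_t=\phi_t(A')X\phi_t(B')$. Then
\[
X-X_t=2t(A'+tI)^{-1}(A'X+XB')(B'+tI)^{-1}
\]
has rank at most $s$. So does $A'X_t+X_tB'=\phi_t(A')(A'X+XB')\phi_t(B')$, and
the step can be repeated. Apply it for $t=2^{-j}$ with
$0\le j\le\lfloor\log_2\kappa\rfloor$. All $|\phi_t|$ are at most $1$ on
$[0,1]$. Every $x\in[1/\kappa,1]$ lies in $[t/2,t]$ for one of these $t$, and
there $|\phi_t(x)|\le1/3$. So one sweep divides the norm of the remainder by at
least $3$. Perform $\nu$ sweeps.
\end{proof}

\begin{lemma}\label{lem:trunc}
If every Hankel block of a causal $\sX$ is within $\eta$ of a matrix of rank at
most $r$, then some causal $\sX'$ has $\rho(\sX')\le r$ and
$\|\sX-\sX'\|\le H\eta$.
\end{lemma}
\begin{proof}
For $h=1,\dots,H-1$ in turn, replace the current $h$-th Hankel block by its
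singular value truncation to rank $r$. This replacement is a left multiplication
by an orthogonal projection. It is also a right multiplication by one.

An earlier Hankel block has all its columns at timesteps $\le h$. It is thus
multiplied on the left by a matrix, and its rank does not increase. A later
Hankel block has all its rows at timesteps $>h$. It is thus multiplied on the
right by an orthogonal projection, and its distance from rank $r$ does not
increase. Each step therefore changes the matrix by at most $\eta$, and at the
end all Hankel blocks have rank at most $r$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:upper}}
The proof has five \textbf{Parts}.

\medskip\noindent\textbf{Part 1: normalization.} Let the standard Gaussian
vector $\bxi_h$ generate $\bW_{0:n,h}$, and also $\bX_1$ when $h=1$. Let
$\bm z_h=((Q_{h+1}^1)^{1/2}\bX_{h+1},(Q_h^2)^{1/2}\bU_h)$, with
$(Q_1^1)^{1/2}\bX_1$ appended when $h=1$. The map
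\begin{equation}\label{eq:plant}
(\bxi,\bU)\mapsto(\bm z,\bN_1,\dots,\bN_n,\bU)
\end{equation}
is causal, where $\bN_i=(\bN_{i,h})_{h\in[H]}$. It has $\rho\le d$, because
$\bX_{h+1}$ and the labels in transit serve as its state. Write
$\bm z=\sZ\bxi+\sum_i\sG_i\bU_{i,1:H}$ and $\sG=[\sG_1\ \cdots\ \sG_n]$. Then
$J=\EE\|\bm z\|^2$ and $\Omega=\sG^\top\sG$.

Factor $\sG_i=\sW_i\Delta_i$ by (F3), and let $\sV_i\bxi$ be the normalized
innovations of $\bN_i^\circ$ from (F2). By perfect recall, the linear static
processes are exactly $\bU_{i,1:H}=\Delta_i^{-1}\sK_i\sV_i\bxi$ with $\sK_i$
causal. For $\sK=(\sK_1,\dots,\sK_n)$, the cost is
\[
J(\sK)=\Big\|\sZ+\sum_i\sW_i\sK_i\sV_i\Big\|^2,
\]
and its minimum is $J^*$ by Lemma~\ref{lem:static}. Its quadratic part is
$\langle\sK,\cH\sK\rangle$, where the self-adjoint operator $\cH$ on causal
tuples is
\begin{equation}\label{eq:H}
(\cH\sK)_i=\sK_i+\sum_{j\ne i}[\sW_i^\top\sW_j\sK_j\sV_j\sV_i^\top]_+ .
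\end{equation}
Put $\sW=[\sW_1\ \cdots\ \sW_n]$. As $\Delta_i^\top\Delta_i=\Omega_{ii}$,
Assumption~\ref{ass:kappa} gives $\lambda_-I\preceq\sW^\top\sW\preceq\lambda_+I$.
Since $\|\sK_i\sV_i\|=\|\sK_i\|$, the spectrum of $\cH$ lies in
$[\lambda_-,\lambda_+]$.

\medskip\noindent\textbf{Part 2: implementation.} Suppose $\rho(\sK_i)\le s$ for
all $i$. Then $\bxi\mapsto\bU$ has $\rho\le n(s+2d)$. By \eqref{eq:plant}, the
map from $\bxi$ to the actual signals $(\bN_i,\bU_{i,1:H})$ is causal with
\begin{equation}\label{eq:impl}
\rho\le d+n(s+2d).
\end{equation}
By Lemma~\ref{lem:static}, $\bU_{i,h}$ is a function of $\bN_{i,1:h}$, so
$\bU_{i,h}=\EE[\bU_{i,h}\mid\bN_{i,1:h}]$. By (F2), a filter whose order is
bounded as in \eqref{eq:impl} computes it from $\bN_i$. When all agents run
these filters, induction on $h$ shows that they generate this process almost
surely. So $J(\sK)$ is the cost of a linear strategy of that order.

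\medskip\noindent\textbf{Part 3: a starting point within a factor $\kappa$.}
Let $\sO=-(\sW^\top\sW)^{-1}\sW^\top\sZ$, with row blocks $\sO_i$. This is the
solution without information constraints. With the factorization
$\sG=\sW_0\Delta_0$ from (F3),
\[
\sO=-\diag(\Delta_1,\dots,\Delta_n)\Delta_0^{-1}\sW_0^\top\sZ,
\]
so $\rho(\sO_i)\le3d$. The matrix $\sZ+\sW\sO$ is annihilated by $\sW^\top$.
Therefore
\[
J(\sK)=\|\sZ+\sW\sO\|^2+\Big\|\sum_i\sW_i(\sK_i\sV_i-\sO_i)\Big\|^2 .
\]
The last term lies between $\lambda_-$ and $\lambda_+$ times
$\sum_i\|\sK_i\sV_i-\sO_i\|^2$. Over causal tuples, this sum is minimized by
$\sK_i^0=[\sO_i\sV_i^\top]_+$. Hence $J(\sK^0)\le\kappa J^*$ and
$\rho(\sK_i^0)\le3d$.

The optimum is $\sK^0+\sD$, where $\cH\sD=\sB$ and
\[
\sB_i=-\Big[\sW_i^\top\Big(\sZ+\sum_j\sW_j\sK_j^0\sV_j\Big)\sV_i^\top\Big]_+,
\qquad \rho(\sB_i)\le d+5nd\le6nd .
\]
For every causal tuple $\sD'$, we have
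\begin{equation}\label{eq:excess}
J(\sK^0+\sD')-J^*=\langle\sD-\sD',\cH(\sD-\sD')\rangle,
\qquad \langle\sD,\cH\sD\rangle\le\kappa J^* .
\end{equation}

\medskip\noindent\textbf{Part 4: proof of (a).} The rescaled Chebyshev
polynomial of degree $k$ provides a polynomial $\psi$ of degree at most $k-1$
such that, on $[\lambda_-,\lambda_+]$,
\[
|1-x\psi(x)|\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^k
\le2e^{-2k/\sqrt\kappa}.
\]
Take $\sD'=\psi(\cH)\sB$. By \eqref{eq:excess}, the excess cost is at most
$4e^{-4k/\sqrt\kappa}\kappa J^*\le\eps J^*$.

Expand $\psi$ in powers of $x-1$ and evaluate $\sD'$ by Horner's rule. We start
from a multiple of $\sB$. Each of the $k-1$ steps applies $\cH-I$ and adds a
multiple of $\sB$. By \eqref{eq:H}, one step turns a bound $s$ on the $\rho$ of
all components into
\[
(n-1)(s+2d)+6nd\le(n-1)s+8nd .
\]
Thus $\rho(\sD_i')\le8nd\,\sigma$, where $\sigma=\sum_{t<k}(n-1)^t$. By Part~2,
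the order is at most $d+5nd+8n^2d\sigma\le11n^2d\sigma$. The second bound on $r$
follows from $\sigma\le n^{k-1}$.

The construction uses $O(n)$ Riccati recursions from (F2) and (F3), and
$O(n^2k)$ sums, products and causal truncations. By (F1), the dimensions of the
computed recursions obey the same bounds as $\rho$, and each operation costs
$H\,\mathrm{poly}(r,d_u,d_y)$. Since $n^2k\le r$, this proves (a).

\medskip\noindent\textbf{Part 5: proof of (b).} Let $n=2$,
$\Gamma=\sW_1^\top\sW_2$ and $\Lambda=\sV_2\sV_1^\top$. These matrices and their
transposes have $\rho\le d$. The operator norm of $\Lambda$ is at most $1$. If
$\gamma$ is the operator norm of $\Gamma$, then $1\pm\gamma$ are eigenvalues of
$\sW^\top\sW$, so $\gamma^2\le\gamma\le\frac{\kappa-1}{\kappa+1}$. The equation
$\cH\sD=\sB$ reads
\[
\sD_1+[\Gamma\sD_2\Lambda]_+=\sB_1,\qquad
\sD_2+[\Gamma^\top\sD_1\Lambda^\top]_+=\sB_2 .
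\]
Fix $h$, and put $X_i=(\sD_i)_{>h,\le h}$, $\Gamma_f=\Gamma_{>h,>h}$ and
$\Lambda_p=\Lambda_{\le h,\le h}$. By \eqref{eq:prod}, the Hankel block of
$\Gamma\sD_2\Lambda$ differs from $\Gamma_fX_2\Lambda_p$ by a matrix of rank at
most $2d$. Since $\rho(\sB_i)\le12d$, the matrix $X_1+\Gamma_fX_2\Lambda_p$ has
rank at most $14d$. So does $X_2+\Gamma_f^\top X_1\Lambda_p^\top$, by the same
argument. Eliminating $X_2$ gives
\[
\rank\big(X_1-\Gamma_f\Gamma_f^\top X_1\Lambda_p^\top\Lambda_p\big)\le28d,
\]
and the symmetric statement holds for $X_2$.

Lemmas~\ref{lem:stein} and \ref{lem:trunc} now give causal matrices $\sD_i'$ with
\[
\rho(\sD_i')\le28d\nu(1+\log_2\kappa),\qquad
\|\sD_i-\sD_i'\|\le H3^{-\nu}\|\sD_i\| .
\]
By \eqref{eq:excess}, the excess cost is at most
$\lambda_+H^29^{-\nu}\|\sD\|^2\le\kappa^2H^29^{-\nu}J^*$. Choose
$\nu=\lceil\log_3(\kappa H/\sqrt\eps)\rceil$ and apply Part~2. \qed

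\subsubsection*{Proof of Theorem~\ref{thm:lower}}
Notation in this proof is local, and $c,C$ denote absolute constants that may
change from line to line.

Each example is a static team. Agent $i$ sees a signal $y_i$ and picks a
decision $u_i$, and both consist of $N$ blocks of bounded size. We embed the
team in \eqref{eq:dyn} with $H=2N$, as follows.
\begin{itemize}
\item At timestep $j\le N$, the $j$-th signal blocks are observed. They are read
off the state, into which the Gaussian variables enter through $\bX_1$ and the
process noise. Actions in this phase have no effect and carry unit weight in the
cost, so they can be ignored.
\item At timestep $N+j$, all observations are zero and the $j$-th decision
blocks are chosen. They are copied into the state, so any positive-semidefinite
form in the stored quantities can be charged at the next timestep.
\end{itemize}
No label is ever in transit, so $d=d_x$. Under a linear strategy of order $r$,
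the decision $u_i$ is linear in agent $i$'s memory at the start of the second
phase. Hence $u_i=K_iy_i$ with $\rank K_i\le r$.

\medskip\noindent\textbf{Part 1: two agents.} Put $\tau=2\pi^2/\ln(1/\eps)$,
$N=\lfloor\ln\kappa/(2\tau)\rfloor$ and $t_j=e^{-\tau j}$. For large $\kappa$,
we have $\tau\le1$ and $N\ge1$. Let $\alpha_j,\beta_j$ be independent standard
Gaussians, and set
\[
y_{1,j}=\alpha_j+t_j\beta_j,\qquad y_{2,j}=\alpha_j-t_j\beta_j,\qquad
x=\sum_{j=1}^Nt_j^{1/2}\alpha_j .
\]
The cost is
\[
\sum_{i=1}^N\Big[(u_{1,i}+u_{2,i})^2
+\big(t_i(u_{1,i}-u_{2,i})-t_i^{-1/2}x\big)^2\Big].
\]
The state holds $\alpha_j$, $\beta_j$, a running sum for $x$ and the latest two
actions, so $d\le5$. The eigenvalues of $\Omega_{\rm d}^{-1}\Omega$ are $1$,
$2/(1+t_i^2)$ and $2t_i^2/(1+t_i^2)$. Their largest ratio is
$t_N^{-2}\le\kappa$.

With $P=K_1+K_2$ and $M=K_1-K_2$, the expected cost is
\[
\sum_{i,j}\Big[(1+t_i^2t_j^2)P_{ij}^2+t_j^2M_{ij}^2
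+\big(t_iM_{ij}-\sqrt{t_j/t_i}\big)^2\Big].
\]
It is minimized at $P=0$ and $M_{ij}^*=\sqrt{t_it_j}/(t_i^2+t_j^2)$. Taking
$P=M=0$ shows that
\[
J^*\le\sum_jt_j\sum_it_i^{-1}\le\frac{2\sqrt\kappa}{\tau^2}
\le\frac2{\tau^2\sqrt\eps}.
\]
Put $\tilde M_{ij}=\sqrt{t_it_j}M_{ij}$. Since $t_i^2+t_j^2\ge2t_it_j$, the
excess cost is at least $2\|\tilde M-\tilde M^*\|^2$, where
$\tilde M_{ij}^*=\frac12\sech(\tau(i-j))$. By Poisson summation, the symbol of
this Toeplitz matrix at $\omega\in[-\pi,\pi]$ is
\[
\frac\pi{2\tau}\sum_{l\in\mathbb Z}\sech\frac{\pi(\omega+2\pi l)}{2\tau}
\ \ge\ \frac\pi{2\tau}e^{-\pi^2/(2\tau)}=\frac\pi{2\tau}\eps^{1/4}.
\]
This bounds the smallest eigenvalue of $\tilde M^*$ from below. If the order is
less than $N/2$, then $\tilde M$ is singular, and the excess cost is at least
$\pi^2\sqrt\eps/(2\tau^2)>\eps J^*$. This proves (a).

\medskip\noindent\textbf{Part 2: five agents.} Let $m=k+q-1$, and let $\cT$ be
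the tree of binary words of length at most $m$, so that $N=|\cT|=2^{k+q}-1$. Let
$e_w$ be the basis vectors of $\RR^\cT$, and let $e$ be that of the root. For
$b\in\{0,1\}$, define $S_be_w=e_{wb}$, with $S_be_w=0$ when $w$ is a leaf. Put
$\theta=1/q$ and $\lambda=2\cosh\theta-2\in[\theta^2,2\theta^2]$. With
independent standard Gaussian vectors $\alpha,\beta\in\RR^\cT$, the signals are
\[
y_1=\alpha+\beta,\quad y_2=S_0^\top\alpha+\beta,\quad
y_3=S_1^\top\alpha+\beta,\quad y_4=\beta,\quad y_5=\alpha .
\]
The decisions are $u_1,\dots,u_4\in\RR^\cT$ and
$u_5=(u_5',u_5'')\in\RR^\cT\times\RR^\cT$. The cost is
\begin{align*}
\Psi(u)={}&\big\|u_1-\tfrac1{\sqrt2}(S_0u_2+S_1u_3)+u_4-ee^\top\alpha\big\|^2
+\tfrac12\|u_2-u_1+u_5'\|^2+\tfrac12\|u_3-u_1+u_5''\|^2\\
&+\tfrac\lambda2\|u_1\|^2+\tfrac\lambda4\big(\|u_2\|^2+\|u_3\|^2\big).
\end{align*}

\emph{Parameters.} In both phases, visit the nodes in depth-first post-order.
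Each signal coordinate and each squared term of $\Psi$ involves only one node
and its children, and possibly $e^\top\alpha$. So the state needs only
$e^\top\alpha$ and the variables of the current node, of its children, and of
the completed siblings along its path to the root. These are at most $m+3$
nodes, and hence $d\le C(k+q)$.

Let $\Psi_0$ be $\Psi$ with $\alpha=0$. Clearly $\Psi_0(u)\le C\|u\|^2$. The
second line of $\Psi$ bounds $\|u_1\|^2+\|u_2\|^2+\|u_3\|^2$ by
$4\Psi_0(u)/\lambda$. The first line then bounds $\|u_4\|^2+\|u_5\|^2$ by
$C\Psi_0(u)/\lambda$. By \eqref{eq:kappa}, the coupling number is at most $Cq^2$.

\emph{The optimum.} Let $u_i=K_iy_i$. The best choice of $K_4$ cancels the
$\beta$-part of the first square. The best choice of $K_5$ cancels the
$\alpha$-parts of the next two. What remains of the expected cost is
\begin{align*}
f={}&\big\|K_1-\tfrac1{\sqrt2}(S_0K_2S_0^\top+S_1K_3S_1^\top)-ee^\top\big\|^2
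+\tfrac12\|K_2-K_1\|^2+\tfrac12\|K_3-K_1\|^2\\
&+\lambda\|K_1\|^2+\tfrac\lambda4\big(\|K_2\|^2+\|K_2S_0^\top\|^2
+\|K_3\|^2+\|K_3S_1^\top\|^2\big).
\end{align*}
Let $\Phi_l$ be $2^{-l/2}$ times the projection onto the words of length $l$,
and put $\Phi_{-1}=\Phi_{m+1}=0$. The matrices $\Phi_0=ee^\top,\dots,\Phi_m$ are
orthonormal. For $0\le l\le m$,
\[
\tfrac1{\sqrt2}\sum_bS_b\Phi_lS_b^\top=\Phi_{l+1},\qquad
S_b^\top\Phi_lS_b=\tfrac1{\sqrt2}\Phi_{l-1},\qquad
\Phi_lS_b^\top S_b=\mathbf 1_{l<m}\,\Phi_l .
\]
Consider the subspace of triples with $K_1=\sum_lx_{2l}\Phi_l$ and
$K_2=K_3=\sum_lx_{2l+1}\Phi_l$. By these identities, the gradient of $f$ at a
point of the subspace lies in the subspace. As $f$ is convex, a minimizer within
the subspace is a global minimizer. On the subspace, with $x_{-1}=1$,
\[
f=\sum_{j=0}^{2m+1}(x_j-x_{j-1})^2+\lambda\sum_{j=0}^{2m}x_j^2
+\tfrac\lambda2x_{2m+1}^2 .
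\]
The stationarity conditions are $x_{j-1}+x_{j+1}=2x_j\cosh\theta$ for
$0\le j\le2m$, and $x_{2m}=x_{2m+1}\cosh\theta$. Their solution is
\[
x_j=\frac{\cosh(\theta(2m+1-j))}{\cosh(\theta(2m+2))}\ \ge\ e^{-\theta(j+1)} .
\]
Since $f$ is a homogeneous quadratic plus $1-2x_0$, its minimum is
$J^*=1-x_0\in(0,\theta]$. Denote the optimal gains by $K_i^*$.

\emph{The gap.} For any linear strategy, optimality of $u^*$ gives
\[
J-J^*=\EE\Psi_0(u-u^*)\ge\tfrac\lambda2\EE\|u_1-u_1^*\|^2
=\lambda\|K_1-K_1^*\|^2 .
\]
Suppose $\rank K_1\le2^{k-1}$. The diagonal block of $K_1^*$ at level $l$ is
$2^{-l/2}x_{2l}$ times the identity of size $2^l$. For $l\ge k$, the
corresponding block of $K_1$ has a kernel of dimension at least $2^{l-1}$. So
the squared distance between the two blocks is at least $x_{2l}^2/2$. There are
$q$ such levels, and $x_{2l}^2\ge e^{-4-4k/q}$ on each of them. Since $2e^4<110$,
\begin{equation}\label{eq:gap}
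J-J^*\ge\tfrac12\lambda q\,e^{-4-4k/q}\ge\delta\theta\ge\delta J^* .
\end{equation}
This proves (b).

\medskip\noindent\textbf{Part 3: three agents.} We let one agent take all five
decisions. Two other agents must track her, and their errors penalize any use of
the wrong signal. Write $J_5^*$ for the optimum in Part~2. For $L\ge1$ and
$a\in[5]$, put $w_a=L^{2a}$ and $\sigma_a=L^{-2a-1}$. Let
$\eta_a,\eta_a'\in\RR^\cT$ be further independent standard Gaussian vectors. The
three agents observe, respectively,
\[
\hat y=(y_a+\sigma_a\eta_a+\sigma_{6-a}\eta_a')_{a\in[5]},\qquad
(y_a+\sigma_{6-a}\eta_a')_{a\in[5]},\qquad
(y_a+\sigma_a\eta_a)_{a\in[5]} .
\]
They choose $u=(u_1,\dots,u_5)$, $v$ and $v'$, and pay
\[
\Psi(u)+\sum_aw_a^2\|u_a-v_a\|^2+\sum_aw_{6-a}^2\|u_a-v_a'\|^2 .
\]
The embedding of Part~2 still gives $d\le C(k+q)$. The eigenvalues of $\Omega$
lie in $[c\lambda,CL^{20}]$, so the coupling number is at most $CL^{20}q^2$.

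Let $u=K\hat y$, with blocks $K_{ab}$. The best $v$ and $v'$ are the conditional
means of $u$. The resulting errors in $u_a$ are $\sum_b\sigma_bK_{ab}\eta_b$ and
$\sum_b\sigma_{6-b}K_{ab}\eta_b'$. So the least cost for a given $K$ is
\[
J_3(K)=\EE\Psi(Ky)+\EE\Psi_0\big(K(\hat y-y)\big)
+\sum_{a,b}\big(L^{4(a-b)-2}+L^{4(b-a)-2}\big)\|K_{ab}\|^2 ,
\]
where $y=(y_1,\dots,y_5)$. This is positive for every $K$, so the optimum
$J_3^*$ is positive.

First take $K=\diag(K_1^*,\dots,K_5^*)$. The formula for $f$ gives
$\|K_i^*\|^2\le4J_5^*/\lambda$ for $i\le3$. The cancelling gains $K_4^*$ and
$K_5^*$ have norms at most $C\sum_{i\le3}\|K_i^*\|$. The last two terms of
$J_3(K)$ total at most $CL^{-2}\|K\|^2$. Hence
\[
J_3^*\le(1+Cq^2/L^2)J_5^* .
\]

Now take any $K$ of rank at most $2^{k-1}$, and let $K^{\rm d}$ be its
block-diagonal part. Every off-diagonal block has weight at least $L^2$ in
$J_3(K)$, so $\|K-K^{\rm d}\|\le J_3(K)^{1/2}/L$. The function $\Psi$ is a
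squared norm, and $\cov(y)\preceq CI$. The triangle inequality therefore gives
\[
\big(\EE\Psi(K^{\rm d}y)\big)^{1/2}
\le\big(\EE\Psi(Ky)\big)^{1/2}+C\|K-K^{\rm d}\|
\le(1+C/L)J_3(K)^{1/2}.
\]
The matrix $K^{\rm d}$ is a five-agent strategy with $\rank K_{11}\le2^{k-1}$.
By \eqref{eq:gap}, $\EE\Psi(K^{\rm d}y)\ge(1+\delta)J_5^*$. Combining these bounds,
\[
\frac{J_3(K)}{J_3^*}\ge\frac{1+\delta}{(1+C/L)^2(1+Cq^2/L^2)} .
\]
If $L$ is a large enough absolute multiple of $q/\delta$, the right-hand side is
at least $1+\delta/2$, and the coupling number is at most $C(q/\delta)^{22}$.
This proves (c). \qed

\end{document}
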